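# Global Kernel Learning for Spectral Clustering: Counting and Finding All Gapped Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple kernel spectral clustering learns a convex combination of $d$ graph Laplacians on $n$ points and embeds the data by its bottom $k$ eigenvectors. The problem is nonconvex, and the usual algorithms are only known to reach stationary points. We determine how many different embeddings with an eigengap the weights can produce, and how hard it is to find them. For fixed $k$, eigengap and accuracy, weights within relative entropy $\kappa$ of uniform produce at most $\binom nk e^{O(1+\kappa^2)}$ embeddings, whatever the kernels are. All of them can be listed in time $\mathrm{poly}(d)\,n^{O(k)}e^{O(\kappa^2)}$. In particular, the whole simplex can be searched in polynomial time for up to $e^{O(\sqrt{\log n})}$ kernels. Both the exponent $\kappa^2$ and this number of kernels are optimal. As a consequence, exact multiple kernel sparse spectral clustering can be solved globally, to any fixed accuracy, when the optimal Laplacian has an eigengap that dominates the sparsity penalty. The proof uses the recovery theorem for approximate quantum Markov chains.

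## 1 Introduction

Spectral clustering groups data points using the bottom $k$ eigenvectors of a graph Laplacian [NJW02]. Its output depends on the kernel that defines the graph, and in applications such as single-cell RNA sequencing the right kernel is unknown. A common remedy is to prepare $d$ candidate Laplacians and learn a convex combination $L_w=\sum_jw_jL_j$ [PZ18]. The exact multiple kernel sparse spectral clustering (EMKSSC) model of [MPL19] does this with an $\ell_1$ penalty on the embedding and an entropy penalty on $w$. The manifold proximal linear method of that paper finds a stationary point of the model.

Two questions remain. First, a stationary point need not be a good solution. If few kernels are informative, the others may hide them from a local method. Second, [MPL19] argues that redundant kernels are harmless, but warns that too many may overfit. How many different clusterings can be obtained by tuning the weights, and how many kernels can one afford to search over?

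**Our Contribution.** Call an embedding *gapped* if the $k$-th eigenvalue of its Laplacian is separated from the next one. We make no statistical assumption, and the kernels may be adversarial. For fixed $k$, gap and accuracy, we prove the following.

- Weights of relative entropy at most $\kappa$ produce at most $\binom nke^{O(1+\kappa^2)}$ different gapped embeddings. They can be listed in time $\mathrm{poly}(d)\,n^{Ck}e^{O(\kappa^2)}$, where $C$ is an absolute constant (Theorem 4.1).
- EMKSSC can be minimized globally within the same time, provided an optimal Laplacian has gap $\gamma$ and the sparsity parameter is at most $\gamma/(4n)$ (Theorem 4.2).
- Already for $k=2$, some families of $d$ graphs produce $d^{\Omega(\log d)}$ different perfect clusterings (Theorem 5.1). Under the gap exponential time hypothesis, even deciding whether there is one cannot be done in time $\mathrm{poly}(n)\,d^{o(\log d)}$ (Theorem 5.2). Since $\kappa\le\log d$, these results match the upper bounds.

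**Organization.** Section 2 reviews earlier methods, and Section 3 sets up the problem. Section 4 gives the algorithms and their guarantees. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Existing Methods

Earlier approaches to the weights fall into two groups.

1. *Alternating minimization.* The methods of [PZ18; MPL19] update the embedding and the weights in turn, and have no global guarantee. The recent work [Lin+26] proves entrywise perturbation bounds and exact recovery for multi-kernel spectral clustering, which is a different question from searching over arbitrary kernels.

2. *Enumeration.* By Maurey's empirical method, every $L_w$ is close in operator norm to an average of $O(\log n)$ kernels; see Brandão and Harrow [BH15, Lemma 4]. For fixed $k$, gap and accuracy, this yields a list of size $d^{O(\log n)}$. Under an entropy budget, sampling reduces it to $n^{O(1+\kappa)}$, with an exponent that also grows as the gap shrinks. To our knowledge these are the best previous general bounds. Enumeration is polynomial when $d=O(\log n)$ or $\kappa=O(1)$. Our algorithm is polynomial when $d=e^{O(\sqrt{\log n})}$ or $\kappa=O(\sqrt{\log n})$.

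The closest result in spirit is the list decoding of stabilizer states by Chen, Gong, Ye and Zhang [Che+24], which costs $(1/\tau)^{O(\log(1/\tau))}$ at fidelity $\tau$. It has a different access model and uses the fact that Pauli matrices commute or anticommute. Our matrices have no such structure. Stabilizer states do supply our lower bounds.

We borrow several other ideas. Conditioning to remove correlations comes from [BRS11; RT12], and its quantum form from [BH13]. Our decoder is a rotated version of the pretty good measurement [HW94]. Sum-of-squares relaxations were used for list decoding in [KKK19; RY20], and rounding by Gaussian contraction follows [MSS16].

## 3 Gapped Embeddings and the EMKSSC Model

Let $1\le k<n$, and let $L_1,\dots,L_d$ be real symmetric $n\times n$ matrices with $0\preceq L_j\preceq I$. Normalized Laplacians satisfy this after division by two. For $w$ in the probability simplex, put
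$$L_w=\sum_jw_jL_j,\qquad \mathrm{KL}(w)=\sum_jw_j\log(dw_j)\in[0,\log d].$$
Up to scaling and an additive constant, EMKSSC is the problem
$$\min_{U^\top U=I_k,\ w}\ F(U,w)=\langle L_w,UU^\top\rangle+\lambda\|UU^\top\|_1+\rho\,\mathrm{KL}(w),\tag{3.1}$$
where $\lambda,\rho\ge0$ and $\|\cdot\|_1$ is the entrywise norm.

Write $\mu_1(A)\le\mu_2(A)\le\cdots$ for the eigenvalues of $A$, and $\operatorname{gap}(A)=\mu_{k+1}(A)-\mu_k(A)$. For $\kappa\ge0$, $0<\gamma\le1$ and $0\le\varepsilon\le k$, define
$$\mathcal W=\Big\{w:\ \mathrm{KL}(w)\le\kappa,\ \ \operatorname{gap}(L_w)\ge\gamma,\ \ \sum_{i\le k}\mu_i(L_w)\le\varepsilon\Big\}.$$
The first condition is vacuous for $\kappa=\log d$, and the last for $\varepsilon=k$. If the informative kernels form a fraction $\alpha$ of the list, the uniform weights on them have $\mathrm{KL}(w)=\log(1/\alpha)$.

For $w\in\mathcal W$, let $P_w$ be the projection onto the bottom $k$ eigenvectors of $L_w$. The complexity of finding all the $P_w$ is governed by
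$$q=\frac{\varepsilon+\gamma}{\gamma^2},\qquad s=\kappa q,\qquad N=\binom nk.$$
For well-clustered graphs, meaning $\varepsilon\le\gamma$, we have $s\le2\kappa/\gamma$.

We fix $\delta=10^{-9}$ and write $P^\perp=I-P$. Unless other parameters are declared fixed, $C$ and the constants in $O(\cdot)$ are absolute. Running times count arithmetic operations, with eigendecompositions and the convex subproblems (4.2) treated as exact polynomial-time operations.

## 4 List Decoding of Kernel Combinations

One may need about $\log n$ samples from $w$ before their average approximates $L_w$ in operator norm. Guessing that many samples is what makes enumeration expensive. We guess a number of samples that does not depend on $n$. These samples do not determine the embedding. However, we show that they make the remaining candidates almost perfectly distinguishable in a space of dimension $N$.

### 4.1 Minibatch Spectral Projections

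Let $\Theta=\{i\gamma/3:\ i\in\mathbb Z,\ 1\le i\le3\varepsilon/\gamma+2\}$. The sets
$$\mathcal W_\theta=\{w\in\mathcal W:\ \mu_k(L_w)+\gamma/3\le\theta\le\mu_{k+1}(L_w)-\gamma/3\},\qquad\theta\in\Theta,$$
cover $\mathcal W$. Fix $\theta$. A *batch* is a tuple $(j_1,\dots,j_r)\in[d]^r$. To it we associate
$$\bar L=\frac1r\sum_iL_{j_i},\qquad B=\mathbf 1_{[0,\theta]}(\bar L),\qquad H=I-\Lambda^kB.$$
Here $\Lambda^kB$ is the $k$-th exterior power of $B$, so $H$ is a projection on $\Lambda^k\mathbb R^n\cong\mathbb R^N$. Let $\psi_w\in\mathbb R^N$ be the wedge product of an orthonormal basis of the range of $P_w$.

**Lemma 4.1 (Minibatch).** *Let $w\in\mathcal W_\theta$ and $\beta>0$. Draw a batch of $r\ge9q/\beta$ independent samples from $w$. Then*
$$\mathbb E\|B^\perp P_w\|_F^2\le\beta,\qquad\mathbb E\|Bx\|^2\le\beta\|x\|^2\quad\text{whenever }P_wx=0.$$
*Moreover, $\psi_w^\top(\mathbb EH)\psi_w\le\beta$ and $\mathbb EH\succeq\frac12(I-\psi_w\psi_w^\top)-2\beta I$.*

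The algorithm does not know $w$, so it draws its batches uniformly.

**Lemma 4.2 (Refinement).** *Let $w\in\mathcal W_\theta$, $0<\eta\le1$ and $c\ge1$. Suppose $\hat U^\top\hat U=I_k$, $\|P_w^\perp\hat U\|_{op}\le\frac12$ and $\|P_w^\perp\hat U\|_F^2\le c$. Draw a uniform batch of size $\lceil1152qc/\eta^2\rceil$. With probability at least $e^{-O(1+cs/\eta^2)}$, the projection $\hat P$ onto the range of $B\hat U$ has rank $k$ and $\|\hat P-P_w\|_F\le\eta$.*

**Definition 4.1.** Let $H_1,\dots,H_D$ be real symmetric $N\times N$ matrices with $0\preceq H_j\preceq I$, and let $K\ge2$. A unit vector $\psi$ is *admissible* if some probability vector $p$ satisfies
$$\max_jp_j\le\frac KD,\qquad\psi^\top H_p\psi\le\frac\delta3,\qquad H_p\succeq\frac12(I-\psi\psi^\top)-\frac\delta3I,$$
where $H_p=\sum_jp_jH_j$.

**Lemma 4.3 (Subsampling).** *There are explicit $r=O(q)$, $K=e^{O(1+s)}$ and $D=O(K\log 2N)$ with the following property. If $H_1,\dots,H_D$ come from independent uniform batches of size $r$, then for each $w\in\mathcal W_\theta$ the vector $\psi_w$ is admissible with probability at least $\frac12$.*

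### 4.2 A Semidefinite Decoder

Fix $H_1,\dots,H_D$ and $K$, and put $t=\lceil\delta^{-1}\log K\rceil$. We write $J$ for a word in the alphabet $[D]$, $Jj$ for concatenation, and $p_J$ for the product of the $p_j$ over the letters of $J$. The next definition relaxes the moments $\mathbb E[p_Jf(\psi)]$ of a random admissible pair $(\psi,p)$.

**Definition 4.2.** An *ensemble* consists of linear functionals $E_J$, $|J|\le t+2$, on real polynomials of degree at most $8$ in $u\in\mathbb R^N$, and real matrices $R_J\succeq0$, $|J|\le t$. With $\sigma_J=E_J[uu^\top]$, we require:

- (E1) $E_\emptyset[1]=1$, $E_J[f^2]\ge0$ for $\deg f\le4$, and $E_J[(\|u\|^2-1)f]=0$ for $\deg f\le6$.
- (E2) $E_J$ is invariant under permutations of $J$, and $\sum_jE_{Jj}=E_J$.
- (E3) $\sigma_{Jj}\preceq(K/D)\sigma_J$.
- (E4) $\sum_j\operatorname{tr}(H_j\sigma_j)\le\delta$, and $\sum_{|J|=\tau}\operatorname{tr}R_J\le\delta$ for each $\tau\le t$.
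- (E5) For $|J|\le t$, the following quadratic form in $X\in\mathbb R^{N\times N}$ is nonnegative:
$$\mathcal Q_J(X)=\sum_i\operatorname{tr}(H_iX\sigma_{Ji}X^*)+\operatorname{tr}(XR_JX^*)-\tfrac12E_J\big[\|Xu\|^2-|u^\top Xu|^2\big].$$

Condition (E5) extends to complex $X$, since $\mathcal Q_J(X)=\mathcal Q_J(\operatorname{Re}X)+\mathcal Q_J(\operatorname{Im}X)$.

The next lemma is the main step. In it, $E_J\otimes E_J$ acts on polynomials in two vector variables $u,v$.

**Lemma 4.4 (Decoding).** *Suppose an ensemble has all $\sigma_J\succ0$. Then there are $\tau\le t$ and $z\in\frac12+\mathrm i\mathbb R$ such that $M_J=\sigma_J^{-z}$ satisfies*
$$\sum_{|J|=\tau}(E_J\otimes E_J)\Big[|v^\top M_Ju|^2\,\langle u,v\rangle^2\Big]\ge1-66\delta.$$

A *decoder* is a family $T=(T_{ab})_{a,b\in[N]}$ of real symmetric $N\times N$ matrices with $\sum_{a,b}T_{ab}^2\preceq I$. Its *score* at $u$ is $T[u]=\sum_{a,b}u_au_b\,u^\top T_{ab}u$. Consider the bilinear game
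$$\max_{\text{decoders }(T^J)_{|J|=t}}\ \ \min_{\text{ensembles}}\ \ \sum_{|J|=t}E_J\big[T^J[u]\big].\tag{4.1}$$

**Lemma 4.5.** *Suppose an admissible vector exists.*

*(a) A family of admissible vectors with pairwise $\langle\psi,\psi'\rangle^2\le\frac45$ has at most $2NK^t$ members.*

*(b) A $\delta$-optimal solution of (4.1) can be found in time $\mathrm{poly}(N,D^t)$. For every admissible $\psi$, one of its decoders has $T^J[\psi]\ge1-67\delta$.*

**Lemma 4.6 (Rounding).** *A randomized procedure running in time $n^{O(k)}$ maps a decoder $T$ to a matrix $\hat U$ with $\hat U^\top\hat U=I_k$, with the following property. If $T[\psi_w]\ge1-67\delta$, then $\|P_w^\perp\hat U\|_{op}\le\frac12$ with probability at least $N^{-O(1)}$.*

> **Algorithm 1: Kernel List Decoding (one round)**
>
> Input: $L_1,\dots,L_d$ and $k,\kappa,\gamma,\varepsilon,\eta$. For each $\theta\in\Theta$:
> 1. Draw $H_1,\dots,H_D$ as in Lemma 4.3.
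> 2. Solve (4.1). Skip this $\theta$ if the solver fails within its time bound.
> 3. Round each $T^J$ to a matrix $\hat U_J$ by Lemma 4.6.
> 4. Refine each $\hat U_J$ by Lemma 4.2, with $c=k$ and accuracy $\eta/2$. Output the resulting projections of rank $k$.

**Theorem 4.1.** *Let $0<\eta\le1$.*

*(a) The set $\{P_w:w\in\mathcal W\}$ has an $\eta$-net, in Frobenius norm, of size at most*
$$\Big(1+\frac\varepsilon\gamma\Big)\binom nk\exp\big(C(1+s^2+s/\eta^2)\big).$$

*(b) With probability at least $0.99$, repeated rounds of Algorithm 1 output a list that contains a point within $\eta$ of every $P_w$, $w\in\mathcal W$. The total time is*
$$\mathrm{poly}(d,q,1/\eta)\ n^{Ck}\exp\big(C(s^2+ks/\eta^2)\big).$$

### 4.3 Global Solution of EMKSSC

To account for the sparsity penalty, we start from each listed projection and take proximal steps
$$\hat P_{i+1}=\arg\min\big\{\langle\bar L-3\hat P_i,X\rangle+\lambda\|X\|_1:\ 0\preceq X\preceq I,\ \operatorname{tr}X=k\big\},\tag{4.2}$$
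with a fresh uniform batch at each step. When $\lambda n\le\frac14$, the minimizer is always a projection of rank $k$, so the manifold constraint holds exactly.

**Theorem 4.2.** *Suppose (3.1) has a global minimizer $(U^\star,w^\star)$ with $\operatorname{gap}(L_{w^\star})\ge\gamma$, and that $\lambda n\le\gamma/4$. Put $\kappa=\min\{k/\rho,\log d\}$ and let $0<\eta\le1$. With probability at least $0.9$, one can find a feasible pair with $F(U,w)\le F(U^\star,w^\star)+\eta$ in time*
$$\mathrm{poly}(d)\ n^{Ck}\exp\big((1+\kappa)^2\,\mathrm{poly}(k,1/\gamma,1/\eta)\big).$$

## 5 Lower Bounds

The factor $\binom nk$ in Theorem 4.1 is necessary. Take all diagonal $0/1$ matrices as the $L_j$, and let $w$ be uniform on those that vanish on a given $k$-set. This produces every coordinate projection, with $\kappa=k\log2$, $\gamma=\frac12$ and $\varepsilon=0$.

The factor $e^{Cs^2}$ is necessary even for graphs and two clusters. In the next two theorems, $k=2$ and $L_j=I-G_j$, where $G_j$ is symmetric, doubly stochastic and positive semidefinite.

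**Theorem 5.1.** *For every $m\ge2$ there are $d\le n=2^{2m+1}$ such Laplacians and $2^{m(m-1)/2}$ weight vectors with $\mu_2(L_w)=0$ and $\mu_3(L_w)\ge\frac14$, whose embeddings $P_w$ are at pairwise Frobenius distance greater than $1$.*

Here $s=4\log d=O(m)$, so there are $e^{\Omega(s^2)}$ embeddings.

We use the randomized gap exponential time hypothesis (Gap-ETH) [Din16; MR17] in its bounded-occurrence form. It asserts that there are constants $\alpha,c_0>0$ and $\Delta\ge3$ with the following property. Among 3-CNF formulas with $V$ clauses and at most $\Delta$ occurrences of each variable, no randomized algorithm running in time $2^{c_0V}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\alpha V$ clauses.

**Theorem 5.2.** *Assume Gap-ETH. There is $\gamma_0>0$ such that no randomized algorithm running in time $\mathrm{poly}(n)\,d^{o(\log d)}$ distinguishes the following cases:*

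- *some $w$ has $\mu_2(L_w)=0$ and $\mu_3(L_w)\ge\gamma_0$;*
- *every $w$ has $\mu_3(L_w)\le4\mu_2(L_w)$.*

*For each fixed $\gamma_0$, they can be distinguished in time $\mathrm{poly}(n)\,d^{O(\log d)}$.*

**Corollary 5.1.** *Fix $k,\gamma,\eta$. If $\log d=O(\sqrt{\log n})$, all embeddings with gap at least $\gamma$ can be listed to accuracy $\eta$ in polynomial time. If $\log d/\sqrt{\log n}\to\infty$, there may be no list of polynomial size, already for $k=2$, $\gamma=\frac14$ and $\eta=\frac12$.*

The first assertion is Theorem 4.1 with $\kappa=\log d$ and $\varepsilon=k$. For the second, use Theorem 5.1 with the largest $m$ such that $2^{2m+1}\le\min(n,d)$, repeat kernels, and pad the matrices with an identity block.

## 6 Conclusion

The relative entropy penalized in EMKSSC controls both the number of gapped embeddings and the cost of finding them. For fixed $k$, gap and accuracy, its worst-case contribution to the number is $e^{\Theta(\kappa^2)}$, and all embeddings can be found with the same dependence on $\kappa$. These are complexity results: our absolute constants are very large, and Algorithm 1 is not practical as stated. It would be useful to find a first-order method with the same guarantee, and to treat sparsity parameters beyond $\gamma/(4n)$.

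## A Preliminaries

A density matrix is a positive semidefinite matrix of trace one. Its entropy is $S(\omega)=-\operatorname{tr}\omega\log\omega$. In the next lemma, subscripts denote partial traces and identity factors are omitted.

**Lemma A.1 (Recovery [Jun+18]).** *Let $\omega\succ0$ be a density matrix on a finite-dimensional space $\mathsf A\otimes\mathsf B\otimes\mathsf C$, and put*
$$\mathcal I=S(\omega_{\mathsf{AB}})+S(\omega_{\mathsf{BC}})-S(\omega_{\mathsf B})-S(\omega).$$
*For some $z\in\frac12+\mathrm i\mathbb R$, the density matrix*
$$\tilde\omega=\omega_{\mathsf{BC}}^z\,\omega_{\mathsf B}^{-z}\,\omega_{\mathsf{AB}}\,\omega_{\mathsf B}^{-\bar z}\,\omega_{\mathsf{BC}}^{\bar z}$$
*satisfies $\operatorname{tr}|\sqrt\omega\sqrt{\tilde\omega}|\ge e^{-\mathcal I/2}$. Consequently, for $0\preceq O\preceq I$,*
$$\sqrt{\operatorname{tr}O\tilde\omega}\le\sqrt{\operatorname{tr}O\omega}+\sqrt{\mathcal I}.$$

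The first assertion is [Jun+18, Theorem 2.1], applied to $\omega$, the operator $I\otimes\omega_{\mathsf{BC}}$ and the partial trace over $\mathsf C$. That theorem bounds an average over $\operatorname{Im}z$, so one value works. For the consequence, choose a unitary $V$ with $\|\sqrt\omega-\sqrt{\tilde\omega}V\|_F^2\le2-2e^{-\mathcal I/2}\le\mathcal I$. Then multiply by $O^{1/2}$ and use the triangle inequality.

**Lemma A.2 [Tro12; Tro15].** *For symmetric $N\times N$ matrices $T_i$ with $\sum T_i^2\preceq I$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iT_i\|_{op}\le\sqrt{2\log2N}$. The average of $m$ independent copies of a random matrix $0\preceq H\preceq I$ is within $\beta$ of $\mathbb EH$ in operator norm with probability at least $1-2Ne^{-m\beta^2/8}$.*

**Lemma A.3 (Change of measure).** *Let $\nu,\pi$ be laws on a finite set with $\mathrm{KL}(\nu\|\pi)\le h$, and let $0<\beta\le\frac12$. Some law $\nu'\le2e^{(h+1)/\beta}\pi$ is within total variation $\beta$ of $\nu$. In particular, an event of $\nu$-probability at least $\frac12$ has $\pi$-probability at least $\frac18e^{-4(h+1)}$.*

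*Proof.* The negative part of $\log(\nu/\pi)$ has $\nu$-mean at most $1$, so its positive part has mean at most $h+1$. By Markov's inequality, $\log(\nu/\pi)\le(h+1)/\beta$ with probability at least $1-\beta$. Let $\nu'$ be $\nu$ conditioned on this event. For the last assertion take $\beta=\frac14$. □

We also use some standard facts about exterior powers.

- $\Lambda^kA$ is the restriction of $A^{\otimes k}$ to antisymmetric tensors. It is therefore monotone on positive semidefinite matrices.
- If $\psi$ is the wedge of the orthonormal columns of $U$, then $\psi^\top(\Lambda^kA)\psi=\det(U^\top AU)$.
- For two such vectors, $|\langle\psi,\psi'\rangle|$ is the product of the cosines of the principal angles between the subspaces.
- The adjoint $\iota_x$ of $x\wedge\cdot$ satisfies $\|\iota_x\phi\|\le\|x\|\|\phi\|$ and $\|\iota_x\psi\|=\|UU^\top x\|$.

## B Proofs

### B.1 Analysis of Minibatches

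**Proof of Lemma 4.1.** Write $L=L_w$, $P=P_w$, $\psi=\psi_w$, $\Gamma=\bar L-L$ and $g=\gamma/3$. Since $L_j^2\preceq L_j$, every fixed $x$ satisfies
$$\mathbb E\|\Gamma x\|^2\le x^\top Lx/r.\tag{B.1}$$

Let $x_i$, $i\le k$, be orthonormal eigenvectors of $L$ with eigenvalues $\mu_i$. Then $(\bar L-\mu_i)x_i=\Gamma x_i$, and $\bar L-\mu_i\succeq gI$ on the range of $B^\perp$. Hence $\|B^\perp x_i\|\le\|\Gamma x_i\|/g$. Summing gives $\mathbb E\|B^\perp P\|_F^2\le\varepsilon/(rg^2)\le\beta$.

Now let $Px=0$. The vector $Be^{y\bar L}e^{-yL}x$ tends to zero as $y\to\infty$. Integrating its derivative gives
$$Bx=-\int_0^\infty Be^{y\bar L}\,\Gamma e^{-yL}x\,dy.$$
By Cauchy–Schwarz with weight $e^{-gy}$, followed by (B.1),
$$\mathbb E\|Bx\|^2\le\frac1g\int_0^\infty e^{(2\theta+g)y}\,\mathbb E\|\Gamma e^{-yL}x\|^2dy\le\frac{\|x\|^2}{gr}\max_{\mu\ge\theta+g}\frac{\mu}{2\mu-2\theta-g}=\frac{\theta+g}{rg^2}\|x\|^2.$$
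This is at most $\beta\|x\|^2$, because $\theta+g\le\varepsilon+\gamma$.

Put $\chi=\operatorname{tr}(PB^\perp P)$, so that $\mathbb E\chi\le\beta$. The determinant formula gives $\psi^\top H\psi\le\chi$.

For the last assertion, the inequality $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ gives
$$B\preceq(P+PB^\perp P)\oplus B',\qquad B'=\tfrac12(P^\perp+P^\perp BP^\perp).$$
Decompose $\Lambda^k\mathbb R^n=\bigoplus_i\Lambda^{k-i}(\operatorname{ran}P)\otimes\Lambda^i(\operatorname{ran}P^\perp)$, and set $Z=\bigoplus_iI\otimes\Lambda^iB'$. Every exterior power of $P+PB^\perp P$ has norm at most $e^\chi$. Hence $\Lambda^kB\preceq e^\chi Z$. As also $\Lambda^kB\preceq I$,
$$\Lambda^kB\preceq Z+(1-e^{-\chi})I\preceq Z+\chi I.$$
The summand $i=0$ is spanned by $\psi$. For $i\ge1$, we have $(B')^{\otimes i}\preceq B'\otimes I\otimes\cdots\otimes I$, whose mean is at most $\frac{1+\beta}2I$. Thus $\mathbb EH\succeq\frac{1-\beta}2(I-\psi\psi^\top)-\beta I$. □

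**Proof of Lemma 4.2.** First draw the batch from $w$. Put $P=P_w$, $\beta=\eta^2/(128c)$ and
$$Y=B\hat U-P\hat U=BP^\perp\hat U-B^\perp P\hat U.$$
Lemma 4.1 gives $\mathbb E\|Y\|_F^2\le4\beta c$. So $\|Y\|_F\le\eta/4$ with probability at least $\frac12$. On this event the least singular value of $B\hat U$ is at least $\sqrt3/2-1/4>1/2$. Since $P^\perp B\hat U=P^\perp Y$,
$$\|\hat P-P\|_F=\sqrt2\,\|P^\perp\hat P\|_F\le2\sqrt2\,\|Y\|_F\le\eta.$$
A batch of size $r$ from $w$ has relative entropy at most $r\kappa=O(cs/\eta^2)$ with respect to a uniform batch. Lemma A.3 finishes the proof. □

**Proof of Lemma 4.3.** Set $\beta=\delta/12$ and
$$r=\lceil9q/\beta\rceil,\quad K_0=2e^{(r\kappa+1)/\beta},\quad m=\lceil8\beta^{-2}\log8N\rceil,\quad D=\lceil4K_0m\rceil,\quad K=5K_0.$$
Let $\pi$ be uniform on $[d]^r$. Lemma A.3 gives a law $\nu'\le K_0\pi$ within total variation $\beta$ of $w^{\otimes r}$.

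For the analysis, extend the $D$ batches to an infinite sequence, and accept each independently with probability $\nu'/(K_0\pi)$. The accepted batches are independent with law $\nu'$. The waiting time for $m$ acceptances has mean $K_0m$, so it exceeds $D$ with probability at most $\frac14$.

Let $p$ be uniform on the first $m$ accepted batches. Then $p_j\le1/m\le K/D$. By Lemma A.2, with probability at least $\frac34$, the matrix $H_p$ is within $2\beta$ of the matrix $\mathbb EH$ of Lemma 4.1. When both events occur, $\psi_w$ is admissible, since $4\beta=\delta/3$. □

### B.2 Analysis of the Decoder

**Proof of Lemma 4.4.**

*Step 1: conditioning.* Define
$$S_\tau=-\sum_{|J|=\tau}\operatorname{tr}\sigma_J\log\sigma_J,\qquad h_\tau=S_{\tau+1}-S_\tau=\sum_{|J|=\tau}\sum_j\operatorname{tr}\sigma_{Jj}(\log\sigma_J-\log\sigma_{Jj}).$$
Subadditivity of entropy gives $h_0\le\log D$. Condition (E3) and operator monotonicity of the logarithm give $h_{t+1}\ge\log(D/K)$. Hence some $\tau\le t$ has $h_\tau-h_{\tau+1}\le\delta$. From now on, $J$ ranges over words of length $\tau$.

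Consider the block diagonal density matrix $\omega=\bigoplus_{J,i,j}\sigma_{Jij}$. Let $\mathsf A$ carry the index $i$, let $\mathsf C$ carry $j$, and let $\mathsf B$ carry $J$ and $\mathbb R^N$. By (E2),
$$\mathcal I=2S_{\tau+1}-S_\tau-S_{\tau+2}=h_\tau-h_{\tau+1}\le\delta.$$
Take $z$ from Lemma A.1, and put $M_J=\sigma_J^{-z}$ and $A_{Jj}=\sigma_{Jj}^zM_J$. Since $z+\bar z=1$ and $\sigma_J$ is real symmetric,
$$A_{Jj}\sigma_JA_{Jj}^*=\sigma_{Jj},\qquad A_{Jj}^*A_{Jj}=M_J^*\sigma_{Jj}M_J,\qquad\sum_jA_{Jj}^*A_{Jj}=M_J^*\sigma_JM_J=I,\qquad M_J^\top=M_J.\tag{B.2}$$
The recovered matrix is $\tilde\omega=\bigoplus_{J,i,j}A_{Jj}\sigma_{Ji}A_{Jj}^*$. For $O=\bigoplus_{J,i,j}H_i$, condition (E4) gives $\operatorname{tr}O\omega\le\delta$. Lemma A.1 therefore yields
$$\sum_{J,i,j}\operatorname{tr}(H_iA_{Jj}\sigma_{Ji}A_{Jj}^*)\le4\delta.\tag{B.3}$$

*Step 2: $u$ is almost an eigenvector of the $A_{Jj}$.* Define the cubic vector polynomial
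$$y_{Jj}=A_{Jj}u-(u^\top A_{Jj}u)\,u.$$
Modulo $\|u\|^2-1$, we have $\|y_{Jj}\|^2=\|A_{Jj}u\|^2-|u^\top A_{Jj}u|^2$. Sum the inequalities $\mathcal Q_J(A_{Jj})\ge0$ over $J$ and $j$. The first terms total at most $4\delta$ by (B.3). The second terms total $\sum_J\operatorname{tr}R_J\le\delta$ by (B.2). Thus
$$\sum_{J,j}E_J\|y_{Jj}\|^2\le10\delta.\tag{B.4}$$

*Step 3: an energy bound.* Abbreviate $A=A_{Jj}$, $y=y_{Jj}$ and $H=H_j$. Modulo $\|u\|^2-1$,
$$\|Au\|^2\,u^\top Hu=\|H^{1/2}(Au-y)\|^2+\|y\|^2\,u^\top Hu\le2\|H^{1/2}Au\|^2+3\|y\|^2.$$
The difference in the last inequality is
$$\|H^{1/2}(Au+y)\|^2+2\|(I-H)^{1/2}y\|^2+\|y\|^2\|(I-H)^{1/2}u\|^2.$$
This is a sum of squares of real polynomials of degree at most $4$, so we may apply $E_J$. By (B.2), $E_J\|H^{1/2}Au\|^2=\operatorname{tr}(H_j\sigma_{Jj})$. Summing, and using (E4) and (B.4), gives
$$W:=\sum_{J,j}E_J\big[\|A_{Jj}u\|^2\,u^\top H_ju\big]\le32\delta.\tag{B.5}$$

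*Step 4: a second use of the gap.* Let $v$ be a new real vector variable, and put $X=vv^\top M_J$. Since $\mathcal Q_J$ is a nonnegative quadratic form, $\mathcal Q_J(X)$ is a sum of squares of quadratics in $v$. Apply $E_J$ in the variable $v$ and sum over $J$. The result is nonnegative. We evaluate its three terms.

Because $M_J$ and $M_J^*$ are symmetric under transposition,
$$v^\top M_J\sigma_{Ji}M_J^*v=v^\top M_J^*\sigma_{Ji}M_Jv=\|A_{Ji}v\|^2.$$
So the first term contributes exactly $W$. The second contributes
$$\sum_J\operatorname{tr}(R_JM_J^*\sigma_JM_J)=\sum_J\operatorname{tr}R_J\le\delta.$$
For the third, note that $Xu=(v^\top M_Ju)v$ and
$$\sum_J(E_J\otimes E_J)|v^\top M_Ju|^2=\sum_J\operatorname{tr}\sigma_J=1.$$
So it contributes $-\frac12(1-\Phi)$, where $\Phi$ is the sum in the statement. Hence $1-\Phi\le2(W+\delta)\le66\delta$. □

**Proof of Lemma 4.5.** An admissible pair $(\psi,p)$ defines the ensemble
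$$E_J[f]=p_Jf(\psi),\qquad R_J=(\delta/3)\sigma_J,$$
which satisfies (E4) with $\delta/3$ in place of $\delta$.

Define a *reference point* by taking $u$ uniform on the sphere, $p$ uniform on $[D]$, and $R_J=\sigma_J$. It satisfies (E4) with $1$ in place of $\delta$, and it satisfies every other condition. Its matrix inequalities are strict, when (E1) is read modulo $\|u\|^2-1$. Mixing it with weight $\delta/3$ into the ensemble of an admissible pair therefore gives a strictly feasible ensemble.

The set of ensembles is convex, and it is compact by (E1), (E2) and (E4). By strict feasibility, those with all $\sigma_J\succ0$ are dense in it.

(a) Suppose the family has $m$ members, and fix a vector $p$ for each. Let $\nu$ be the law of $(u,p)$ that picks a uniform member with probability $1-\delta/3$ and the reference distribution otherwise. Apply Lemma 4.4 to the corresponding ensemble.

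On triples $(J,(u,p),(v,p'))$ with $|J|=\tau$, consider the measure
$$p_J\,p'_J\,|v^\top M_Ju|^2\,d\nu(u,p)\,d\nu(v,p').$$
By (B.2), it is a probability measure under which both pairs have law $\nu$. By Markov's inequality, $\langle u,v\rangle^2\le\frac45$ has probability at most $330\delta$. So with probability at least $1-331\delta\ge\frac12$, the vectors $u$ and $v$ are the same member of the family. On the other hand, this event has probability at most
$$\sum_J\frac1m\Big(\frac KD\Big)^\tau\int p_J\|M_Ju\|^2d\nu=\frac1m\Big(\frac KD\Big)^\tau\sum_J\operatorname{tr}(M_J^*M_J\sigma_J)=\frac{K^\tau N}m.$$
Thus $m\le2NK^t$.

(b) Take an ensemble with all $\sigma_J\succ0$, and take $\tau$ and $M_J$ from Lemma 4.4. For $|J|=\tau$, set
$$\Sigma(v)=\operatorname{Re}(M_J^*vv^\top M_J),\qquad T_{ab}=E_J[v_av_b\Sigma(v)].$$
The matrix $\Sigma(v)$ is a sum of two outer squares of vectors linear in $v$, and $E_J\Sigma(v)=I$. For $x\in\mathbb R^N$, put $x_{ab}=T_{ab}x$. Then
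$$0\le\sum_{a,b}E_J\big[(x_{ab}-v_av_bx)^\top\Sigma(v)(x_{ab}-v_av_bx)\big]=\|x\|^2-\sum_{a,b}\|T_{ab}x\|^2.$$
So $T$ is a decoder. Assign it to every word of length $t$ with prefix $J$. Since $u^\top\Sigma(v)u=|v^\top M_Ju|^2$, condition (E2) and Lemma 4.4 show that the payoff in (4.1) is at least $1-66\delta$.

By density and compactness, every ensemble admits such a response. By the minimax theorem, the value of (4.1) is at least $1-66\delta$.

Both strategy sets are bounded and are described by linear matrix inequalities of size $\mathrm{poly}(N,D^t)$. Zero is an interior decoder. The strictly feasible ensemble above has a margin of polynomial bit length, because the reference moments are rationals of polynomial size. The ellipsoid method [GLS88] can therefore evaluate the inner minimum, and maximize it to accuracy $\delta$, in time $\mathrm{poly}(N,D^t)$.

Testing the solution against an admissible pair gives $\sum_Jp_JT^J[\psi]\ge1-67\delta$. Some $J$ attains this bound. □

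**Proof of Lemma 4.6.** Write $\psi=\psi_w$ and $T(G)=\sum G_{ab}T_{ab}$. The procedure is as follows.

1. Draw a standard Gaussian $N\times N$ matrix $G$, and take a top unit eigenvector $x$ of $T(G)$.
2. Form $Y=(x^\top T_{ab}x)_{a,b}$, and take a top unit eigenvector $\phi$ of $Y+Y^\top$.
3. Let $\hat U$ consist of the top $k$ orthonormal eigenvectors of the quadratic form $y\mapsto\|\iota_y\phi\|^2$ on $\mathbb R^n$.

Decompose $G=g\,\psi\psi^\top+G'$ orthogonally, so that $g$ and $G'$ are independent. Put $R=\sqrt{2\log2N}$. Jensen's inequality and Lemma A.2 give $\mathbb E\|T(G')\|_{op}\le R$. Hence, with probability at least $N^{-O(1)}$,
$$\|T(G')\|_{op}\le2R\qquad\text{and}\qquad g\ge4R/\delta.$$
On this event, $x^\top T(G)x\ge\psi^\top T(G)\psi$ implies $\psi^\top Y\psi\ge1-68\delta$. Also $\|Y\|_F^2\le\sum\|T_{ab}x\|^2\le1$. So $\|Y-\psi\psi^\top\|_F^2\le136\delta$, and
$$\langle\phi,\psi\rangle^2\ge1-68\delta-\sqrt{136\delta}.$$
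After a choice of sign, $\|\phi-\psi\|\le\frac1{20}$.

For unit $y$, the numbers $\|\iota_y\phi\|$ and $\|P_wy\|$ now differ by at most $\frac1{20}$. By the Courant–Fischer theorem, every unit $y$ in the range of $\hat U$ has $\|\iota_y\phi\|\ge\frac{19}{20}$. Hence $\|P_wy\|\ge\frac9{10}$ and $\|P_w^\perp y\|\le\frac12$. □

**Proof of Theorem 4.1.** (a) Fix $\theta$. Choose a maximal family of vectors $\psi_w$, $w\in\mathcal W_\theta$, with pairwise squared inner products at most $\frac45$. By Lemma 4.3, some realization of the batches makes at least half of them admissible. By Lemma 4.5(a), the family has at most $4NK^t=Ne^{O(1+s^2)}$ members.

Assign each $w\in\mathcal W_\theta$ to a member whose squared inner product with $\psi_w$ exceeds $\frac45$. If $\hat U$ is an orthonormal basis for that member, the principal angle formula gives $\|P_w^\perp\hat U\|_F^2\le\log\frac54<\frac14$. So Lemma 4.2 applies with $c=1$ and accuracy $\eta/2$.

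Among the projections assigned to one member, take a maximal set at pairwise distance greater than $\eta$. The corresponding success events in Lemma 4.2 are disjoint. The set therefore has at most $e^{O(1+s/\eta^2)}$ elements. Summing over members and over $\theta$ proves (a).

(b) Fix $w\in\mathcal W$. By Lemmas 4.3, 4.5(b), 4.6 and 4.2, one round outputs a point within $\eta/2$ of $P_w$ with probability at least $N^{-O(1)}e^{-O(1+ks/\eta^2)}$. A round takes time $\mathrm{poly}(d,q,1/\eta,n^k,D^t)$, and
$$\log D^t=O\big((1+s)(1+s+\log\log4N)\big)=O\big(1+s^2+(\log\log4N)^2\big)=O(s^2+\log N).$$
Take an $\eta/2$-net from (a). Repeat for a number of rounds equal to the inverse of the success bound times the logarithm of $100$ times the net size. A union bound shows that every net point is hit with probability at least $0.99$. □

### B.3 Analysis of the Algorithm for EMKSSC

**Proof of Theorem 4.2.** Comparing $w^\star$ with the uniform weights gives $\rho\,\mathrm{KL}(w^\star)\le k$. So $w^\star\in\mathcal W$ with $\varepsilon=k$. Write $L=L_{w^\star}$, $P=P_{w^\star}$ and $P^\star=U^\star U^{\star\top}$.

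*Stability.* Let $\mathcal F=\{0\preceq X\preceq I,\ \operatorname{tr}X=k\}$. If $Q$ is the bottom spectral projection of a matrix $A$ with positive gap, then for $X\in\mathcal F$
$$\langle A,X-Q\rangle\ge\operatorname{gap}(A)\operatorname{tr}(Q^\perp X)\ge\tfrac12\operatorname{gap}(A)\|X-Q\|_F^2.\tag{B.6}$$
This is the curvature lemma of [Vu+13].

Suppose $\operatorname{gap}(A)>\gamma/2$, and let $X_A$ minimize $f_A(X)=\langle A,X\rangle+\lambda\|X\|_1$ over $\mathcal F$. Then $X_A$ also minimizes $\langle A+\lambda Z,\cdot\rangle$ for some symmetric $Z\in\partial\|X_A\|_1$. Here $\|\lambda Z\|_{op}\le\lambda n\le\gamma/4$. By (B.6), $X_A$ is a projection, and
$$f_A(X)-f_A(X_A)\ge\tfrac12(\operatorname{gap}(A)-\gamma/2)\|X-X_A\|_F^2.$$
Adding two such inequalities gives
$$\tfrac12\big(\operatorname{gap}(A)+\operatorname{gap}(A')-\gamma\big)\|X_A-X_{A'}\|_F^2\le\langle A-A',X_{A'}-X_A\rangle.\tag{B.7}$$
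In particular, $P^\star=X_L=X_{L-3P^\star}$. Note also that $f_L$ is $2\sqrt k$-Lipschitz on projections of rank $k$.

*An exact step contracts.* For a projection $Q$ of rank $k$, put $Q^+=X_{L-3Q}$ and $e(Q)=\langle L,Q-P\rangle$. Since $\langle Q,Q^+\rangle\le\langle Q,Q\rangle$, we have $f_L(Q^+)\le f_L(Q)$.

Suppose that
$$f_L(Q)\le f_L(P)+\gamma/30.\tag{B.8}$$
By (B.6),
$$e(Q)\le\frac\gamma{30}+\frac\gamma4\sqrt{\frac{2e(Q)}\gamma}\le\frac\gamma{30}+\frac{e(Q)}2+\frac\gamma{16},$$
so $e(Q)\le\gamma/5$. This applies in particular to $P^\star$.

By interlacing and comparison of traces, the compression of $L$ to $\operatorname{ran}Q$ is at most $\mu_k(L)+e(Q)$. Its compression to $\operatorname{ran}Q^\perp$ is at least $\mu_{k+1}(L)-e(Q)$. Thus $\operatorname{gap}(L-3Q)\ge3+3\gamma/5$. Applying (B.7) to $L-3Q$ and $L-3P^\star$ gives
$$\|Q^+-P^\star\|_F\le(1+\gamma/30)^{-1}\|Q-P^\star\|_F.\tag{B.9}$$

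*A sampled step is close to the exact step.* Draw a fresh batch of size $r$ from $w^\star$. Put $\Gamma=\bar L-L$ and $Y=X_{\bar L-3Q}-Q^+$. Both $L-3Q$ and $\bar L-3Q$ have gap at least $2$. The compression of $Y$ to $\operatorname{ran}(Q^+)^\perp$ is positive semidefinite with trace $\frac12\|Y\|_F^2$, and $\|\Gamma\|_{op}\le1$. So (B.7) gives
$$\tfrac32\|Y\|_F^2\le|\langle\Gamma,Y\rangle|\le2\|\Gamma Q^+\|_F\|Y\|_F+\tfrac12\|Y\|_F^2.$$
By (B.1), $\mathbb E\|Y\|_F^2\le4k/r$.

*Iteration.* Set
$$m=\Big\lceil\frac{60}\gamma\log\frac{8k}\eta\Big\rceil,\qquad\zeta=\frac{\min(\gamma/60,\eta/4)}{\sqrt k\,(m+1)},\qquad r=\lceil8km/\zeta^2\rceil.$$
Theorem 4.1 supplies a list containing some $\hat P_0$ within $\zeta$ of $P$. Run $m$ steps of (4.2) from $\hat P_0$, with batches from $w^\star$. With probability at least $\frac12$, every step has $\|Y\|_F\le\zeta$. Then (B.8) holds throughout, because $2\sqrt k(m+1)\zeta\le\gamma/30$. By (B.9),
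$$\|\hat P_m-P^\star\|_F\le\frac{\eta\sqrt{2k}}{8k}+m\zeta\le\frac\eta{2\sqrt k}.$$
Hence $f_L(\hat P_m)\le f_L(P^\star)+\eta$.

By Lemma A.3, uniform batches achieve this with probability at least $e^{-O(1+mr\kappa)}$. Repeat $e^{O(1+mr\kappa)}$ times from each listed projection. Pair each outcome with its optimal weights, which are $w_j\propto\exp(-\langle L_j,\hat P_m\rangle/\rho)$, or a best vertex if $\rho=0$. Return the pair with the smallest objective. □

### B.4 Proofs of the Lower Bounds

Both proofs use one family of graphs. A *label* is a triple $\ell=(a,b,c)\in\mathbb F_2^m\times\mathbb F_2^m\times\mathbb F_2$ with $a\cdot b=0$. On the vertices $(x,x',y)\in\mathbb F_2^m\times\mathbb F_2^m\times\mathbb F_2$, it defines the involutions
$$\Pi_\ell:(x,x',y)\mapsto(x+a,x',y+b\cdot x+c),\qquad\Pi'_\ell:(x,x',y)\mapsto(x,x'+a,y+b\cdot x'+c).$$
Identify them with permutation matrices, and put $G_\ell=\frac12I+\frac14(\Pi_\ell+\Pi'_\ell)$.

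On functions on $\mathbb F_2^m$, define the symmetric involutions
$$X_af(x)=f(x+a),\qquad S_\ell f(x)=(-1)^{b\cdot x+c}f(x+a).$$
They satisfy $S_\ell S_{\ell'}=(-1)^{a\cdot b'+a'\cdot b}S_{\ell'}S_\ell$. Splitting functions into their even and odd parts in $y$ gives
$$L_w\cong(L_w^+\otimes I+I\otimes L_w^+)\oplus(L_w^-\otimes I+I\otimes L_w^-),\tag{B.10}$$
where
$$L_w^+=\tfrac14\sum_\ell w_\ell(I-X_a),\qquad L_w^-=\tfrac14\sum_\ell w_\ell(I-S_\ell).$$
The eigenvalues of $L_w^+$ are $\frac12w\{\ell:\xi\cdot a=1\}$, for $\xi\in\mathbb F_2^m$.

For a symmetric matrix $Z\in\mathbb F_2^{m\times m}$ with zero diagonal, put
$$f_Z(x)=\sum_{i<j}Z_{ij}x_ix_j,\qquad\ell_Z(a)=(a,Za,f_Z(a)).$$
Multiplication by $(-1)^{f_Z}$ conjugates $S_{\ell_Z(a)}$ to $X_a$. This gives the following fact.

(∗) *Suppose $w$ is supported on the labels $\ell_Z(a)$, and $w\{\xi\cdot a=1\}\ge2\gamma$ for all $\xi\ne0$. Then $\mu_2(L_w)=0$ and $\mu_3(L_w)\ge\gamma$. The null space is spanned by the constant function and $(-1)^{y+f_Z(x)+f_Z(x')}$.*

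**Proof of Theorem 5.1.** Use all labels. For each $Z$, let $w$ be uniform on $\{\ell_Z(a):a\in\mathbb F_2^m\}$. Then (∗) holds with $\gamma=\frac14$.

A nonconstant quadratic polynomial over $\mathbb F_2$ has bias at most $\frac12$. So for $Z\ne Z'$, the normalized odd null vectors have inner product at most $\frac14$ in absolute value. The two projections are at squared distance at least $2-2/16>1$. □

**Proof of Theorem 5.2.** As in [AIM14], we arrange a formula with $V$ clauses into $\Theta(\sqrt V)$ groups.

*Coloring.* The clause–variable incidence graph has at most $4V$ vertices and degree at most $\Delta$. It has a proper coloring with $m=\Theta(\sqrt V)$ colors in which each pair of colors appears on at most one edge [ML91]. To construct one, color greedily and forbid three kinds of colors:

- those already used $\lceil\sqrt V\rceil$ times;
- those used within distance two;
- those already joined by an edge to the color of a neighbor.

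Only $O(\sqrt V)$ colors are forbidden at each step.

Given a color $i$ and $b\in\mathbb F_2^m$, read $b_j$ as a truth value on the edge with colors $\{i,j\}$, if there is one. Call $b$ *valid for $i$* if $b_i=0$, each variable of color $i$ sees equal values on its edges, and each clause of color $i$ is satisfied by the values on its edges.

*Labels.* Fix a constant $\zeta\in(0,1)$ with $\zeta m^2<\alpha V$, and put $m'=\lfloor\zeta m\rfloor$. Choose $a_1,\dots,a_{m'}\in\mathbb F_2^m$ so that every $\xi\ne0$ has inner product $1$ with at least a fraction $2\gamma_0$ of the list
$$e_1,\dots,e_m,a_1,\dots,a_{m'}.$$
Random vectors do this for some constant $\gamma_0>0$ and all large $m$. Indeed, the $e_i$ handle every $\xi$ of weight at least $\zeta'm$. Each other nonzero $\xi$ has inner product $1$ with at least $m'/4$ of the $a_j$, except with probability $e^{-m'/8}$. A union bound applies when the constant $\zeta'$ is small. The property can be checked in time $2^{O(m)}$.

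Use the labels $(e_i,b,c)$ with $b$ valid for $i$, and all labels $(a_j,b,c)$. Then $n$ and $d$ are $2^{\Theta(m)}$, and the instance is built in time $2^{O(m)}$.

*Completeness.* Write a satisfying assignment on the edges to obtain $Z$, with zeros in the unused entries. Each $Ze_i$ is valid for $i$. Apply (∗) to the uniform weights on $\ell_Z(a)$, with $a$ running over the list.

*Soundness.* Suppose $\mu_3(L_w)>4\mu$, where $\mu=\mu_2(L_w)$. The three smallest eigenvalues of the even block in (B.10) are $0$, $\mu_2(L_w^+)$ and $\mu_2(L_w^+)$. Hence
$$\mu_2(L_w^+)\ge\mu_3(L_w)>4\mu.$$
The odd block must therefore have an eigenvalue at most $\mu$. So some unit $\phi$ has $\phi^\top L_w^-\phi\le\mu/2$.

Call a label *good* if $\phi^\top S_\ell\phi>1/\sqrt2$. By Markov's inequality, the other labels have total weight at most $7\mu$. The vectors $a$ of the good labels span $\mathbb F_2^m$, since otherwise $\mu_2(L_w^+)\le7\mu/2$. Thus at least $m-m'$ colors $i$ have a good label $(e_i,b^{(i)},c)$ with $b^{(i)}$ valid.

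The operators of good labels commute, because anticommuting symmetric involutions satisfy $\|S+S'\|_{op}=\sqrt2$. Hence $b^{(i)}_j=b^{(j)}_i$ for these colors. Assign each variable of these colors the value on its edges, and assign the other variables arbitrarily. Every violated clause then has an edge touching one of the remaining colors. There are at most $m'm<\alpha V$ such edges.

Consequently, a formula in which every assignment violates at least $\alpha V$ clauses yields the second case of the theorem. An algorithm running in time $\mathrm{poly}(n)\,d^{o(\log d)}=2^{o(V)}$ would contradict Gap-ETH.

*Upper bound.* Apply Theorem 4.1 with $\kappa=\log d$, $\gamma=\gamma_0$, $\varepsilon=0$ and $\eta^2=\gamma_0/10$. For each listed $\hat P$, test by semidefinite programming whether some weights $w'$ satisfy
$$\langle L_{w'},\hat P\rangle\le\eta^2,\qquad\hat P^\perp L_{w'}\hat P^\perp\succeq\gamma_0(1-\eta^2)\hat P^\perp.$$
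In the first case, the weights $w$ pass this test for any $\hat P$ within $\eta$ of $P_w$. Conversely, weights that pass have $\mu_2(L_{w'})\le\gamma_0/10$ and $\mu_3(L_{w'})\ge0.9\gamma_0$. This excludes the second case, with room for numerical error. □
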